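\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\CVCD}{\mathrm{VCD}_{\mathrm{cl}}}
\newcommand{\cm}{\mathtt{cm}}
\newcommand{\tr}{\operatorname{tr}}

\title{Non-Clashing Teaching in Hereditary Graph Classes:\\ Obstructions, Dichotomies, and Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhore et al.~[ICLR 2026] studied non-clashing teaching for closed neighborhoods in graphs. They noted that split graphs encode all finite concept classes, and showed that constantly many examples suffice in planar and unit square graphs. We ask whether encodings of this kind are the only reason why closed neighborhoods can be hard to teach.

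We prove that they are. A hereditary graph class has bounded non-clashing teaching dimension if and only if it omits some split graph and some co-bipartite graph. In every other hereditary class, the worst case on $n$ vertices is $\Theta(\log n)$. The same holds for recursive teaching. The condition is strictly weaker than bounded VC-dimension: only the VC-dimension of the neighborhoods centered in a single clique matters, and the worst-case dependence on it is exponential. For positive examples, the obstructions are the thick spiders and the cocktail party graphs, and the dimension jumps from $\OO(1)$ to $\Theta(n)$. Lastly, in graphs of clique number $\omega\geq 2$, we show that $\omega+1$ examples suffice, which is optimal up to a constant factor, and that $2\omega-2$ positive examples suffice, which is optimal.
\end{abstract}

\section{Introduction}

Machine teaching measures how many well-chosen labeled examples a learner needs in order to identify a concept from a known class. Some restriction is required to stop the teacher and the learner from agreeing on an arbitrary code, and the standard one is due to Goldman and Mathias~\cite{GM96}. Among the batch models that respect it, the fewest examples are used by \emph{non-clashing teaching}~\cite{KSZ19,FKS23}.

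Let $\mathcal{C}$ be a family of subsets of a finite domain. A teaching map $T$ gives each concept $C\in\mathcal{C}$ a set $T(C)$ of domain points, which are labeled by their membership in $C$. Two distinct concepts $C,C'$ \emph{clash} if they agree on $T(C)\cup T(C')$. A map without clashes is a \emph{non-clashing teaching map} (NCTM), and its \emph{size} is $\max_C|T(C)|$. The least size of an NCTM is the \emph{non-clashing teaching dimension} $\NCTD(\mathcal{C})$. Requiring $T(C)\subseteq C$ for all $C$ defines the \emph{positive} variant $\NCTD^+(\mathcal{C})$. We also use the \emph{recursive teaching dimension} $\RTD(\mathcal{C})$~\cite{ZLHZ11,DFSZ14}. It is the least $k$ such that every non-empty subclass has a concept that at most $k$ examples distinguish from the rest of that subclass. Removing such concepts one by one produces an NCTM, and so $\NCTD(\mathcal{C})\leq\RTD(\mathcal{C})$.

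The main general upper bound on these dimensions is in terms of the VC-dimension (VCD). Building on~\cite{Kuh99,MSWY15}, Chen et al.~\cite{CCT16} bounded the RTD by a function of the VCD, and Hu et al.~\cite{HWLW17} made that function quadratic. A matching quadratic lower bound, valid also for the NCTD, was recently announced~\cite{BCIM26}.

After work on balls in graphs~\cite{CCMR24,GKMR25}, Bhore et al.~\cite{BKM26} considered the class $\{N[v]\mid v\in V(G)\}$ of closed neighborhoods of a graph $G$. We write $\NCTD(G)$, $\NCTD^+(G)$, $\RTD(G)$, and $\VCD(G)$ for its dimensions. They proved $\NCTD(G)\leq 5$ and $\NCTD^+(G)\leq 7$ for planar graphs, and $\NCTD^+(G)\leq 4$ for unit square graphs. Khazaliya and Kuske~\cite{KK26} lowered the planar bounds to the optimal values $2$ and $4$. Both graph classes have bounded VC-dimension. In general, a \emph{hereditary} class (one closed under induced subgraphs) has bounded VC-dimension if and only if it omits a bipartite graph, a co-bipartite graph, and a split graph~\cite{Loz16}.\footnote{A graph is \emph{split} if its vertices can be partitioned into a clique and an independent set, and \emph{co-bipartite} if they can be partitioned into two cliques.} The same boundary governs the size of identifying codes, where a single set must distinguish all closed neighborhoods~\cite{BLLPT15}.

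At the other extreme, closed neighborhoods can simulate any concept class. In the encoding used in~\cite{BKM26}, the concepts become the vertices of a clique, and each is joined to the domain points it contains. The domain is left independent, which gives a split graph. Making it a clique works equally well and gives a co-bipartite graph.

\subsection{Our Contributions}

We study the converse of this simulation.

\smallskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Question.} Suppose that a hereditary graph class contains neither all split graphs nor all co-bipartite graphs. Can its closed neighborhoods be taught with a bounded number of examples?
\end{minipage}}
\smallskip

Such a class may contain all bipartite graphs, so bounds in terms of the VC-dimension do not decide the question. We answer it affirmatively.

In Section~\ref{sec:cliques}, we introduce the \emph{clique VC-dimension} $\CVCD(G)$, the largest VC-dimension of $\{N[v]\mid v\in K\}$ over the cliques $K$ of $G$. We prove that $\RTD(G)=\OO(8^{\CVCD(G)})$ for every graph (Theorem~\ref{thm:local}). The proof starts from the smallest-restriction method of~\cite{Kuh99,MSWY15,CCT16,HWLW17}, which shortens a sample by replacing many examples with a few that imply them. Under our hypothesis, this only works for positive examples, and it creates negative ones. The new ingredient is a second exchange, which trades negative examples for positive ones by using concepts as examples.

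In Section~\ref{sec:hereditary}, we obtain our main result (Theorem~\ref{thm:main}). In a hereditary class, the NCTD is bounded unless the class contains all split graphs or all co-bipartite graphs, in which case it grows as $\Theta(\log n)$. If the two omitted graphs have $h$ vertices, then the worst-case bound is $2^{\Theta(h)}$ (Theorem~\ref{thm:forbidden}). We also identify the two obstructions for the positive variant, where the alternatives are $\OO(1)$ and $\Theta(n)$.

In Section~\ref{sec:classes}, we give explicit bounds for classes of unbounded VC-dimension. Clique number $\omega\geq2$ implies $\NCTD^+(G)\leq 2\omega-2$, which is tight (Theorem~\ref{thm:omega-pos}), and $\NCTD(G)\leq\omega+1$ (Theorem~\ref{thm:omega}). In particular, the planar bounds of~\cite{BKM26} hold for all $K_5$-free graphs. A random construction shows that the linear dependence on $\omega$ and the exponential dependence on $\CVCD$ are both necessary (Theorem~\ref{thm:random}). Finally, five examples suffice in comparability graphs (Theorem~\ref{thm:comp}). Table~\ref{tab} lists some consequences. All our upper bounds also hold for every subfamily of the closed neighborhoods.

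\begin{table}[h!]
\renewcommand{\arraystretch}{1.25}
\caption{Worst-case dimensions of closed neighborhoods in graphs with at most $n$ vertices.}
\label{tab}
\centering
\begin{tabular}{l|c|c|c}
\textbf{Class} & \textbf{VCD} & \textbf{NCTD} & \textbf{NCTD$^+$}\\\hline
Planar & bounded & $2$ \cite{KK26} & $4$ \cite{KK26}\\
Unit square & bounded & $\leq4$ \cite{BKM26} & $\leq4$ \cite{BKM26}\\\hline
Bipartite & unbounded & $\leq2$ (Th.~\ref{thm:omega-pos}) & $2$ (Th.~\ref{thm:omega-pos})\\
Clique number $\leq\omega$, where $\omega\geq2$ & unbounded & $\leq\omega+1$ (Th.~\ref{thm:omega}) & $2\omega-2$ (Th.~\ref{thm:omega-pos})\\
Comparability & unbounded & $\leq5$ (Th.~\ref{thm:comp}) & $\Theta(n)$ (Th.~\ref{thm:main})\\
Split, co-bipartite & unbounded & $\Theta(\log n)$ (Th.~\ref{thm:main}) & $\Theta(n)$ (Th.~\ref{thm:main})
\end{tabular}
\end{table}

\section{Reducing Teaching to Cliques}\label{sec:cliques}

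In this section, we bound the teaching dimension of a graph in terms of the neighborhoods centered in its cliques. Graphs are finite, simple, and non-empty, and $[n]:=\{1,\ldots,n\}$. Fix a graph $G$. All neighborhoods in this section are taken in $G$, and we often use that $u\in N[v]$ if and only if $v\in N[u]$.

The \emph{trace} of a vertex $u$ on $Z\subseteq V(G)$ is $N[u]\cap Z$. For $U\subseteq V(G)$, let $\tr(U,Z):=\{N[u]\cap Z\mid u\in U\}$. We say that $U$ \emph{shatters} $Z$ if $|\tr(U,Z)|=2^{|Z|}$. Thus, $\CVCD(G)$ is the largest size of a set shattered by a clique. We use two known bounds, which hold for every non-empty finite concept class $\mathcal{C}$:
\begin{equation}\label{eq:known}
\RTD(\mathcal{C})\leq\log_2|\mathcal{C}|
\qquad\text{and}\qquad
\RTD(\mathcal{C})\leq 40\cdot\VCD(\mathcal{C})^2 .
\end{equation}
The first follows by repeatedly fixing a minority label of a point on which the remaining concepts disagree. The second is~\cite[Theorem~6]{HWLW17}, with the constant rounded up.

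\begin{theorem}\label{thm:local}
If $\CVCD(G)=d$, then $\NCTD(G)\leq\RTD(G)\leq 2^{3d+11}$.
\end{theorem}

We prove Theorem~\ref{thm:local} by finding, for any set of candidate centers, a few examples after which the remaining candidates form a non-empty clique. The second bound in~\eqref{eq:known} then applies to that clique.

A \emph{sample} is a pair $S=(P,M)$ of vertex sets, its \emph{positive} and \emph{negative} examples, and its size is $|P|+|M|$. For $W\subseteq V(G)$, let
\[
W_S:=\{w\in W\mid P\subseteq N[w],\ M\cap N[w]=\emptyset\}.
\]
We call $S$ a \emph{$W$-sample} if $P\cup M\subseteq W$ and $W_S\neq\emptyset$. For non-empty $W$, we measure progress by two ranks:
\begin{itemize}
\item $a(W)$ is the largest size of an independent set $Z\subseteq W$ that is shattered by a clique contained in $W$;
\item $r(W)$ is the largest size of a clique $Z\subseteq W$ with $|\tr(W,Z)|\geq(3/2)^{|Z|}$.
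\end{itemize}
The empty set qualifies in both definitions, and neither rank increases when $W$ is replaced by a non-empty subset.

Our first exchange halves the number of positive examples. It is the counting argument of~\cite{HWLW17}, applied to a clique that every positive example extends.

\begin{lemma}\label{lem:positive}
Let $S=(P,M)$ be a $W$-sample with $r(W_S)=r(W)=r\geq1$. Then, there is a $W$-sample $S'=(P',M')$ with $W_{S'}\subsetneq W_S$, $|P'|\leq|P|/2+r$, and $|M'|\leq|M|+r$.
\end{lemma}

\begin{proof}
Choose a clique $Z\subseteq W_S$ of size $r$ such that $\mathcal{F}:=\tr(W_S,Z)$ has size at least $(3/2)^r>1$. Say that $F\in\mathcal{F}$ \emph{forces} $s\in P$ if every $w\in W$ with trace $F$ on $Z$ satisfies $s\in N[w]$.

We claim that each $s\in P$ is forced by at least half of $\mathcal{F}$. If $s\in Z$, then every member of $\mathcal{F}$ contains $s$, and so forces it. Otherwise, since $Z\subseteq W_S\subseteq N[s]$, the set $Z\cup\{s\}$ is a clique of size $r+1$ in $W$. Hence,
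\[
|\tr(W,Z\cup\{s\})|<(3/2)^{r+1}\leq\tfrac32|\mathcal{F}|.
\]
This family of traces contains $F\cup\{s\}$ for every $F\in\mathcal{F}$. It also contains every $F\in\mathcal{F}$ that does not force $s$. The claim follows.

By averaging, some $F\in\mathcal{F}$ forces every vertex of a set $P_0\subseteq P$ with $|P_0|\geq|P|/2$. Set $P':=(P\setminus P_0)\cup F$ and $M':=M\cup(Z\setminus F)$. Then, $W_{S'}=\{w\in W_S\mid N[w]\cap Z=F\}$. This set is non-empty as $F\in\mathcal{F}$, and it differs from $W_S$ as $|\mathcal{F}|>1$.
\end{proof}

The second exchange removes negative examples. For each negative example $s$, we try to build a clique that shatters too large an independent set. The attempt must get stuck, and the vertices collected by then, used as positive examples, make $s$ redundant.

\begin{lemma}\label{lem:negative}
Let $S=(P,M)$ be a $W$-sample with $a(W_S)=a(W)=a\geq1$, and let $t\geq a$ be an integer with $|M|\geq t2^a$. Then, there is a $W$-sample $S'=(P',M')$ with $W_{S'}\subseteq W_S$, $|P'|\leq|P|+(t+1)2^a$, and $|M'|\leq|M|-t+a$.
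\end{lemma}

\begin{proof}
Choose an independent set $Z\subseteq W_S$ of size $a$ and a clique $K\subseteq W_S$ of size $2^a$ that shatters it. Let $s\in M$. Since $N[s]\cap W_S=\emptyset$, the set $Z\cup\{s\}$ is an independent set of size $a+1$ in $W$. Let $L_s\subseteq W\cap N[s]$ be inclusion-maximal such that
\begin{enumerate}
\item $K\cup L_s$ is a clique, and
\item the vertices of $L_s$ have pairwise distinct traces on $Z$.
\end{enumerate}
On $Z\cup\{s\}$, the vertices of $K$ realize all the traces that avoid $s$, while every vertex of $L_s$ has a trace containing $s$. As $a(W)=a$, the clique $K\cup L_s$ does not shatter $Z\cup\{s\}$. So, some $F_s\subseteq Z$ is missing from $\tr(L_s,Z)$, and $|L_s|\leq2^a-1$. By the maximality of $L_s$, for all $w\in W$,
\begin{equation}\label{eq:stuck}
K\cup L_s\subseteq N[w]\ \text{ and }\ N[w]\cap Z=F_s
\quad\Longrightarrow\quad s\notin N[w].
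\end{equation}
Indeed, a vertex $w$ violating~\eqref{eq:stuck} lies outside $L_s$ and could be added to it.

There are $2^a$ possible values of $F_s$. Thus, there exist $F\subseteq Z$ and $M_0\subseteq M$ with $|M_0|=t$ and $F_s=F$ for all $s\in M_0$. Set
\[
P':=P\cup F\cup K\cup\bigcup_{s\in M_0}L_s
\qquad\text{and}\qquad
M':=(M\setminus M_0)\cup(Z\setminus F).
\]
By~\eqref{eq:stuck}, $W_{S'}\subseteq W_S$. The vertex of $K$ with trace $F$ on $Z$ lies in $W_S$ and in each clique $K\cup L_s$, and hence in $W_{S'}$. So, $S'$ is a $W$-sample. Finally, we added at most $a+2^a+t(2^a-1)\leq(t+1)2^a$ positive examples and at most $a$ negative ones.
\end{proof}

The second exchange increases $|P|$ by a fixed amount, while the first one halves it. We can therefore alternate them within a fixed budget until one of the ranks drops.

\begin{lemma}\label{lem:drop}
Let $W\neq\emptyset$, $a:=a(W)\geq1$, $r:=r(W)$, and $t:=a+r$. Then, there is a $W$-sample $S$ of size at most $6t2^a$ with $a(W_S)+r(W_S)<t$.
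\end{lemma}

\begin{proof}
Since $a\geq1$, the set $W$ shatters one of its own singletons, and so $r\geq1$. Let $B:=t2^a$, and note that $r\leq B/2$ and $(t+1)2^a\leq2B$. Toward a contradiction, suppose that every $W$-sample $S$ of size at most $6B$ satisfies $a(W_S)=a$ and $r(W_S)=r$.

Call a $W$-sample $(P,M)$ \emph{short} if $|P|\leq3B$ and $|M|\leq B+r$. The empty sample is short. Choose a short sample $S=(P,M)$ that minimizes $|W_S|$. Its size is at most $6B$. If $|M|\geq B$, then let $S_1$ be obtained from $S$ by Lemma~\ref{lem:negative}, and otherwise, let $S_1:=S$. In both cases, $S_1=(P_1,M_1)$ is a $W$-sample with
\[
W_{S_1}\subseteq W_S,\qquad |P_1|\leq5B,\qquad |M_1|\leq B.
\]
As $S_1$ has size at most $6B$, we have $r(W_{S_1})=r$. Lemma~\ref{lem:positive} now gives a $W$-sample $S_2=(P_2,M_2)$ with $|P_2|\leq5B/2+r\leq3B$, $|M_2|\leq B+r$, and $W_{S_2}\subsetneq W_S$. So, $S_2$ is short, contradicting the choice of $S$.
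\end{proof}

\begin{lemma}\label{lem:three}
Let $a:=a(V(G))$, let $b$ be the largest size of a clique shattered by $V(G)$, and let $d:=\CVCD(G)$. Then,
\[
\RTD(G)\leq 6\cdot2^a(a+8b)^2+1+40d^2 .
\]
\end{lemma}

\begin{proof}
Let $r:=r(V(G))$. By the Sauer--Shelah lemma~\cite{Sau72,She72}, a family of subsets of an $r$-set with VC-dimension at most $b$ has at most $\sum_{i\leq b}\binom ri$ members. Applying this to the traces on a clique that attains $r$ gives
\[
(3/2)^r\leq\sum_{i\leq b}\binom ri\leq4^b\sum_{i=0}^r\binom ri4^{-i}=4^b(5/4)^r .
\]
Since $(6/5)^8>4$, it follows that $r\leq8b$.

Consider a non-empty family of closed neighborhoods, and let $W$ contain one center for each of them. As long as $a(W)\geq1$, apply Lemma~\ref{lem:drop} and replace $W$ by $W_S$. This happens at most $a+r$ times, and each sample has size at most $6\cdot2^a(a+r)$. Once $a(W)=0$, add any $z\in W$ as a positive example. The remaining set $W\cap N[z]$ contains $z$. It is a clique, since, if it had distinct non-adjacent vertices $x$ and $y$, then the clique $\{z,y\}$ would shatter $\{x\}$.

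Thus, the members of the family that are consistent with all the chosen examples form a non-empty class of VC-dimension at most $d$. By~\eqref{eq:known}, at most $40d^2$ further examples single out one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use the notation of Lemma~\ref{lem:three}. Clearly, $a\leq d$. We show that $b<2^{d+1}$ by the duality argument of Assouad~\cite{Ass83}. Otherwise, $V(G)$ shatters a clique $K=\{u_I\mid I\subseteq[d+1]\}$ of size $2^{d+1}$. For each $i\in[d+1]$, choose $z_i$ with $N[z_i]\cap K=\{u_I\mid i\in I\}$. These vertices are distinct, and $z_i\in N[u_I]$ if and only if $i\in I$. So, $K$ shatters a set of size $d+1$, a contradiction. Hence, $a+8b\leq17\cdot2^d$, and Lemma~\ref{lem:three} yields $\RTD(G)\leq1734\cdot8^d+1+40d^2\leq2^{3d+11}$.
\end{proof}

\section{Dichotomies for Hereditary Classes}\label{sec:hereditary}

In this section, we determine the growth of both non-clashing dimensions in every hereditary class. A \emph{clique co-matching} of order $m$ consists of a clique $\{u_1,\ldots,u_m\}$ and vertices $z_1,\ldots,z_m$ such that $z_j\in N[u_i]$ if and only if $i\neq j$. These $2m$ vertices are necessarily distinct. The graph they induce is the \emph{thick spider} of order $m$ if the $z_j$ form an independent set, and the \emph{cocktail party graph} of order $m$ if they form a clique. Thick spiders are split, and cocktail party graphs are co-bipartite.

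For a non-empty hereditary class $\mathcal{G}$, let $\NCTD_{\mathcal{G}}(n)$ be the maximum of $\NCTD(G)$ over the graphs $G\in\mathcal{G}$ with at most $n$ vertices. Define $\RTD_{\mathcal{G}}(n)$ and $\NCTD^+_{\mathcal{G}}(n)$ in the same way.

\begin{theorem}\label{thm:main}
Let $\mathcal{G}$ be a non-empty hereditary graph class.
\begin{enumerate}
\item If $\mathcal{G}$ contains all split graphs or all co-bipartite graphs, then $\NCTD_{\mathcal{G}}(n)$ and $\RTD_{\mathcal{G}}(n)$ are $\Theta(\log n)$. Otherwise, both are $\OO(1)$.
\item If $\mathcal{G}$ contains all thick spiders or all cocktail party graphs, then $\NCTD^+_{\mathcal{G}}(n)=\Theta(n)$. Otherwise, it is $\OO(1)$.
\end{enumerate}
\end{theorem}

We derive the two parts from the quantitative Theorems~\ref{thm:forbidden} and~\ref{thm:comatching}. A vertex set is \emph{homogeneous} if it is a clique or an independent set. Every graph on $4^h$ vertices has a homogeneous set of size $h$~\cite{ES35}. For each $t\geq3$, some graph on $\lfloor2^{t/2}\rfloor$ vertices has none of size $t$~\cite{Erd47}.

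\begin{theorem}\label{thm:forbidden}
Let $H_1$ be a split graph and $H_2$ a co-bipartite graph, each with at most $h$ vertices. If $G$ contains neither as an induced subgraph, then $\RTD(G)=\OO(16^h)$. Conversely, for every even $h\geq6$, there are such $H_1$, $H_2$, and $G$ with $\NCTD(G)\geq\lfloor2^{h/4}\rfloor/2$.
\end{theorem}

We first need two standard facts. The first is the universality of shattering graphs (see also~\cite{Loz16}), in a form that allows the two sides to intersect.

\begin{lemma}\label{lem:embed}
Suppose that a clique $K$ of $G$ shatters a set $Z$ of size $h$. If $Z$ is independent (a clique, resp.), then every split (co-bipartite, resp.) graph $H$ with at most $h$ vertices is an induced subgraph of $G$.
\end{lemma}

\begin{proof}
Partition $V(H)$ into a clique $X$ and an independent set (a clique, resp.) $Y$. Identify $Y$ with a subset of $Z$, and choose distinct vertices $z_x\in Z\setminus Y$ for $x\in X$. If $Z$ is independent, then choose $v_x\in K$ with trace $(N_H(x)\cap Y)\cup\{z_x\}$ on $Z$. If $Z$ is a clique, then choose $v_x\in K$ with trace $(N_H(x)\cap Y)\cup(Z\setminus(Y\cup\{z_x\}))$. In both cases, the $v_x$ have distinct traces, and the trace of $v_x$ differs at $z_x$ from that of every vertex of $Y$. So, the $v_x$ are distinct and lie outside $Y$. Together with $Y$, they induce a copy of $H$.
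\end{proof}

The second is the degree bound of~\cite{KSZ19} for the power set. Given a graph $R$, let $R^*$ be obtained by adding a clique $\{u_A\mid A\subseteq V(R)\}$ in which $u_A$ has neighborhood $A$ in $V(R)$.

\begin{lemma}\label{lem:cube}
If $R$ has $m$ vertices, then $\NCTD(R^*)\geq m/2$.
\end{lemma}

\begin{proof}
There are $m2^{m-1}$ pairs $N[u_A],N[u_{A'}]$ that differ in exactly one vertex. Each example in $T(N[u_A])$ distinguishes at most one such pair involving $N[u_A]$. Thus, an NCTM of size $k$ satisfies $k2^m\geq m2^{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forbidden}]
We may assume that $h\geq2$. By Lemma~\ref{lem:embed}, no clique of $G$ shatters a homogeneous set of size $h$. In the notation of Lemma~\ref{lem:three}, this gives $a<h$ and $d<4^h$.

We claim that $b<3h^22^h$. Toward a contradiction, let $K$ be a clique of size at least $3h^22^h$ that is shattered by $V(G)$. Choose subsets $K_i\subseteq K$, for $i\in[4^h]$, independently and uniformly at random. For $J\subseteq I\subseteq[4^h]$ with $|I|=h$, the probability that no $x\in K$ satisfies $\{i\in I\mid x\in K_i\}=J$ is $(1-2^{-h})^{|K|}\leq e^{-3h^2}$. There are at most $2^{2h^2+h}<e^{3h^2}$ pairs $(I,J)$. So, we can fix the $K_i$ such that a suitable $x$ exists for every pair. As $h\geq2$, the $K_i$ are then distinct. Choose vertices $z_i$ with $N[z_i]\cap K=K_i$. These are $4^h$ distinct vertices, and $K$ shatters any $h$ of them. Some $h$ of them form a homogeneous set, a contradiction. Lemma~\ref{lem:three} now gives $\RTD(G)=\OO(h^48^h+16^h)=\OO(16^h)$.

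For the lower bound, write $h=2t$, and let $R$ be a graph on $\lfloor2^{t/2}\rfloor$ vertices with no homogeneous set of size $t$. Let $G:=R^*$, let $H_1$ be edgeless on $h$ vertices, and let $H_2$ be the cocktail party graph of order $t$. Independent sets in $G$ have size at most $t$, which excludes $H_1$. Every non-adjacent pair of $G$ has a vertex in $R$, so an induced $H_2$ would give a clique of size $t$ in $R$. Lemma~\ref{lem:cube} completes the proof.
\end{proof}

We turn to positive examples. Let $\cm(G)$ be the largest order of a clique co-matching in $G$.

\begin{theorem}\label{thm:comatching}
Every graph $G$ satisfies $\NCTD^+(G)\leq3\cm(G)+1$. If $\cm(G)\geq m\geq1$, then $G$ has an induced subgraph $H$ on $2m$ vertices with $\NCTD^+(H)\geq(m-1)/2$.
\end{theorem}

The upper bound uses spanning sets, as in preference-based teaching~\cite{GRSZ17}. We record their structure for later use.

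\begin{lemma}\label{lem:span}
For every $v\in V(G)$, there exist $c\geq0$, a clique $Q$ containing $v$, and a set
\[
P_v=\{v,x_1,y_1,\ldots,x_c,y_c\}\cup A\subseteq N[v]
\]
such that:
\begin{enumerate}
\item for all $u\in V(G)$, if $P_v\subseteq N[u]$, then $N[v]\subseteq N[u]$;
\item the pairs $x_i,y_i$ are the non-adjacent pairs of an induced cocktail party graph of order $c$, whose vertices lie outside $Q$ and are adjacent to all of $Q$;
\item $|A|\leq\min\{\cm(G),|Q|-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_0:=N[v]$. While $W_{i-1}$ contains distinct non-adjacent vertices $x_i,y_i$, set $W_i:=W_{i-1}\cap N[x_i]\cap N[y_i]$. Each step keeps $v$ and removes $x_i$ and $y_i$. So, the process ends with a clique $Q:=W_c$ that contains $v$ and satisfies~2. Note that $Q$ consists of the vertices $u$ with $\{v,x_1,y_1,\ldots,x_c,y_c\}\subseteq N[u]$.

Let $A\subseteq N[v]$ be inclusion-minimal such that, for all $u\in Q$, $A\subseteq N[u]$ implies $N[v]\subseteq N[u]$. This ensures~1. By minimality, for each $z\in A$, some $u_z\in Q$ satisfies $A\setminus N[u_z]=\{z\}$. The $u_z$ are distinct vertices of $Q\setminus\{v\}$, and they form a clique co-matching with $A$. This proves~3.
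\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comatching}]
Choose one center $v$ for each closed neighborhood, and set $T(N[v]):=P_v$. By Lemma~\ref{lem:span}, $|P_v|\leq3\cm(G)+1$, and two clashing concepts would each contain the other. So, $T$ is a positive NCTM.

Now let $H$ be induced by a clique co-matching of order $m$. Then, $N_H[u_i]=V(H)\setminus\{z_i\}$ for all $i\in[m]$. For distinct $i,j\in[m]$, a positive NCTM $T$ must have $z_j\in T(N_H[u_i])$ or $z_i\in T(N_H[u_j])$. Hence, these $m$ teaching sets have total size at least $\binom m2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mathcal{G}$ omits a split graph and a co-bipartite graph, then Theorem~\ref{thm:forbidden} applies. Otherwise, $\mathcal{G}$ contains $R^*$ for all edgeless $R$ or for all complete $R$. For $|V(R)|=\lfloor\log_2n\rfloor-1$, the graph $R^*$ has at most $n$ vertices. So, Lemma~\ref{lem:cube} and~\eqref{eq:known} give the first part.

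If $\mathcal{G}$ omits a thick spider and a cocktail party graph, then, being hereditary, it omits both graphs of some common order $m$. A clique co-matching of order $4^m$ contains one of these two, as some $m$ of its vertices $z_j$ form a homogeneous set. Hence, $\cm(G)<4^m$ for all $G\in\mathcal{G}$, and $\NCTD^+$ is bounded by Theorem~\ref{thm:comatching}. Otherwise, $\cm$ is unbounded on $\mathcal{G}$, and the same theorem gives $\NCTD^+_{\mathcal{G}}(n)\geq(\lfloor n/2\rfloor-1)/2$. The map $T(N[v]):=N[v]$ gives the upper bound $n$.
\end{proof}

\begin{corollary}
The class of graphs with no induced copy of $H$ has bounded $\NCTD$ if and only if $H$ is both split and co-bipartite. It has bounded $\NCTD^+$ if and only if $H$ is a complete graph with at most one edge removed.
\end{corollary}

\begin{proof}
The class omits a member of a given family if and only if $H$ is an induced subgraph of some member. With Theorem~\ref{thm:main}, this gives the first statement. For the second, the induced subgraphs of cocktail party graphs are the complete graphs with a matching removed. If at most one edge is removed, then the graph also occurs in a thick spider. Otherwise, it has an induced $4$-cycle, and so occurs in no split graph.
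\end{proof}

\section{Explicit Bounds for Graph Classes}\label{sec:classes}

We now give direct bounds for graphs of bounded clique number and for comparability graphs. Both families contain all bipartite graphs, and hence have unbounded VC-dimension.

\begin{theorem}\label{thm:omega-pos}
If $G$ has clique number $\omega\geq2$, then $\NCTD^+(G)\leq2\omega-2$. This is tight for every $\omega\geq2$.
\end{theorem}

\begin{proof}
Choose one center $v$ for each closed neighborhood, and apply Lemma~\ref{lem:span}. Since $c+|Q|\leq\omega$ and $|P_v|\leq2c+|Q|$, we have $|P_v|\leq2\omega-2$ unless $c=\omega-1$, $Q=\{v\}$, and $A=\emptyset$. In that case, we must remove one example. If $N[x_c]\subseteq N[v]$ or $N[y_c]\subseteq N[v]$, then any closed neighborhood containing $x_c$ and $y_c$ contains $v$. So, we remove $v$, and property~1 of the lemma still holds. Otherwise, call $v$ \emph{exceptional}. Each non-exceptional center uses its (possibly reduced) set $P_v$.

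Offer each exceptional center $v$ its two edges $vx_c$ and $vy_c$. An edge is offered to at most two centers. Thus, by Hall's theorem, each exceptional $v$ can take an offered edge $vf(v)$ so that these edges are distinct. Let $T(N[v])$ be $P_v$ without the vertex of $\{x_c,y_c\}\setminus\{f(v)\}$. This set contains the maximum clique $\{v,x_1,\ldots,x_{c-1},f(v)\}$. Any $u$ with $T(N[v])\subseteq N[u]$ lies in that clique, and $u\neq x_i$ for $i<c$ because $y_i\in T(N[v])$. Hence, $u\in\{v,f(v)\}$.

Suppose that $N[u]$ and $N[v]$ clash for chosen centers $u$ and $v$. By property~1, one of them, say $v$, is exceptional. Then, $u=f(v)$. If $u$ is exceptional, then $v=f(u)$, and the edge $uv$ was taken twice. If not, then $N[u]\subseteq N[v]$ by property~1, and $v$ is not exceptional. Both cases are contradictions.

For tightness, add a universal vertex to the cocktail party graph of order $\omega-1$ (for $\omega=3$, this is the example in~\cite{KK26}). The concepts are $V(G)$ and $2\omega-2$ sets of the form $V(G)\setminus\{x\}$. Each such $x$ must be in the positive teaching set of $V(G)$.
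\end{proof}

\begin{theorem}\label{thm:omega}
If $G$ has clique number $\omega$, then $\NCTD(G)\leq\RTD(G)\leq\omega+1$.
\end{theorem}

\begin{proof}
Let $W_0$ contain one center for each member of a non-empty family of closed neighborhoods. If $W_0$ is a clique, then $\log_2\omega$ examples suffice by~\eqref{eq:known}. Otherwise, while $W_{i-1}$ contains distinct non-adjacent vertices $x_i,y_i$, set $W_i:=W_{i-1}\cap N[x_i]$. This ends with a clique $W_j$, where $j\geq1$. For $\ell<i$, both $x_i$ and $y_i$ lie in $N[x_\ell]$. Hence, $x_1,\ldots,x_j$ are distinct vertices of $W_j$, and the sample $(\{x_1,\ldots,x_j\},\{y_j\})$ leaves a subset of $W_j\setminus\{x_1,\ldots,x_{j-1}\}$ that contains $x_j$. By~\eqref{eq:known}, at most $\log_2(\omega-j+1)\leq\omega-j$ further examples single out one of the remaining concepts.
\end{proof}

Next, we show that Theorem~\ref{thm:omega} is tight up to a constant factor, and Theorem~\ref{thm:local} up to a constant factor in the exponent. We use Janson's inequality in the following form~\cite[Theorem~2.14]{JLR00}. Suppose that the elements of a finite set are \emph{good} independently at random, and let $X_1,\ldots,X_N$ be non-empty subsets. Call a subset good if all its elements are. Let $\mu$ be the expected number of good $X_i$. Let $\Delta$ be the sum of $\Pr[X_i\cup X_j\text{ is good}]$ over all ordered pairs $(i,j)$ with $X_i\cap X_j\neq\emptyset$, including $i=j$. Then, the probability that no $X_i$ is good is at most $\exp(-\mu^2/(2\Delta))$.

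\begin{theorem}\label{thm:random}
For every $k\geq1$, there is a graph $G$ of clique number at most $8k+5$ with $\NCTD(G)>k$. Consequently, for every $d\geq3$, there is a graph $G$ with $\CVCD(G)\leq d$ and $\NCTD(G)\geq2^{d-2}$.
\end{theorem}

\begin{proof}
The second statement follows from the first with $k=2^{d-2}-1$, since a clique with fewer than $2^{d+1}$ vertices shatters no set of size $d+1$.

Fix $k$, and let $q$ be an integer tending to infinity. Set $p:=1/q$ and $n:=2^k(2k+1)q^{4k+2}$, and let $G$ be the random graph $G(n,p)$. The expected number of cliques of size $8k+6$ is at most $(np^{(8k+5)/2})^{8k+6}=o(1)$. The expected number of pairs of vertices with equal closed neighborhoods is at most $n^2(1-2p(1-p))^{n-2}=o(1)$. So, with high probability, neither occurs.

We first show that all well-spread partial teaching maps have a clash. A \emph{configuration}, defined independently of the edges of $G$, consists of
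\begin{itemize}
\item a set $U$ of $m\geq q^{2k+2}$ vertices;
\item a $k$-set $D_v\subseteq V(G)\setminus U$ for each $v\in U$, and a labeling $\lambda\colon\bigcup_{v\in U}D_v\to\{0,1\}$;
\item a set $C\subseteq\bigcap_{v\in U}D_v$ such that each non-empty set $F$ disjoint from $C$ satisfies $F\subseteq D_v$ for at most $mq^{-2|F|}$ vertices $v\in U$.
\end{itemize}
Fix a configuration. A pair of vertices of $U$ is good if it is an edge. A pair $uz$ with $u\in U$ and $z\in\bigcup_vD_v$ is good if it is an edge and $\lambda(z)=1$, or a non-edge and $\lambda(z)=0$. For each unordered pair of distinct $u,v\in U$, let
\[
X_{uv}:=\{uv\}\cup\{uz\mid z\in D_v\setminus C\}\cup\{vz\mid z\in D_u\setminus C\}.
\]
These sets have size $\ell:=2(k-|C|)+1\leq2k+1$. Pairs are good independently, each with probability at least $p$. To bound from above the probability that no $X_{uv}$ is good, we may assume, by monotonicity, that each is good with probability exactly $p$. Then, $\mu=\binom m2p^\ell$.

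Two different sets can only meet if they have the form $X_{uv}$ and $X_{uv'}$, and then their intersection has size $|F|$, where $F=(D_v\cap D_{v'})\setminus C$. Summing over the shared vertex and the fewer than $2^k$ non-empty choices of $F$, and using $mq^{-2|F|}p^{\ell-|F|}\leq mp^{\ell+1}$, we obtain
\[
\Delta\leq\mu\left(1+2^{k+1}mp^{\ell+1}\right)\leq2^{k+2}\mu\,mp^{\ell+1}.
\]
The last step uses $mp^{\ell+1}\geq1$. Thus, no $X_{uv}$ is good with probability at most $\exp(-(m-1)q/2^{k+4})$. There are at most $n^m(2n)^{km}2^k=\exp(\OO_k(m\log q))$ configurations with $|U|=m$. By a union bound over all $m$, with high probability, every configuration has a good set $X_{uv}$. Fix a graph $G$ with this property, with distinct closed neighborhoods, and with clique number at most $8k+5$.

Now let $T$ be any teaching map of size at most $k$. For each vertex $v$, choose a $k$-set $D_v\subseteq V(G)\setminus\{v\}$ with $T(N[v])\subseteq D_v\cup\{v\}$. The auxiliary graph that joins each $v$ to $D_v$ is $2k$-degenerate, so it has an independent set $I$ of size at least $n/(2k+1)$. A uniformly random labeling of $V(G)$ agrees with $N[v]$ on $D_v$ with probability $2^{-k}$. Hence, there exist a labeling $\lambda$ and a set $U_0\subseteq I$ with $|U_0|\geq q^{4k+2}$ such that $\lambda$ agrees with $N[v]$ on $D_v$ for all $v\in U_0$.

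As in proofs of the sunflower lemma~\cite{ALWZ21}, choose an inclusion-maximal set $C$ such that $U:=\{v\in U_0\mid C\subseteq D_v\}$ has size at least $|U_0|q^{-2|C|}$. Then, $|C|\leq k$, and so $|U|\geq q^{2k+2}$. By maximality, $C$ satisfies the last condition above, and we have a configuration. Let $X_{uv}$ be good. Then, $u$ and $v$ are adjacent, and both $N[u]$ and $N[v]$ agree with $\lambda$ on $D_u\cup D_v$. Thus, these two distinct concepts clash under $T$.
\end{proof}

We end with \emph{comparability graphs}, in which two elements of a finite poset are adjacent if they are distinct and comparable. Here, neither the VC-dimension nor the clique number is bounded. The class contains all cocktail party graphs, so a constant bound requires negative examples by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:comp}
Every comparability graph $G$ satisfies $\NCTD(G)\leq5$.
\end{theorem}

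\begin{proof}
Fix a poset for $G$ and one center $v$ for each closed neighborhood. Place $v$ in $T(N[v])$. If some $y>v$ has an element $z<y$ with $z\notin N[v]$, then choose such a pair with $y$ minimal, and add $y$ and $z$. Do the same in the reversed order. This uses at most five examples.

Suppose that $N[u]$ agrees with $N[v]$ on $T(N[v])$, where $u\neq v$. We show that $N[u]\subseteq N[v]$, which rules out clashes. As $v\in N[u]$, we may assume by symmetry that $u>v$. Then, $u$ and all elements above it lie in $N[v]$. Toward a contradiction, suppose that some element below $u$ does not. Then, the pair $y,z$ was chosen, and $y\in N[u]$ because $y\in N[v]$. The minimality of $y$ excludes $u<y$. Hence, $z<y\leq u$, and so $z\in N[u]\setminus N[v]$, a contradiction.
\end{proof}

\section{Conclusion}

We determined which hereditary classes have closed neighborhoods that can be taught with boundedly many examples. Up to constant factors, the pair $(\NCTD_{\mathcal{G}}(n),\NCTD^+_{\mathcal{G}}(n))$ has only three behaviors: both are bounded, the first is bounded and the second is linear, or the first is logarithmic and the second is linear. Two quantitative questions remain open. The worst-case NCTD at clique VC-dimension $d$ lies between $2^{d-2}$ and $2^{3d+11}$, and we do not know the correct base of the exponential. At clique number $\omega$, it lies between roughly $\omega/8$ and $\omega+1$, and we do not know the correct constant.

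\end{document}
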